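# Online DR-Submodular Maximization with a Budget Shared Across Frank-Wolfe Stages

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study online monotone DR-submodular maximization under a stochastic cumulative budget. The Online Lagrangian Frank-Wolfe (OLFW) algorithm of Raut, Sadeghi and Fazel builds each action in $K$ stages that share one multiplier, and therefore one budget. We ask whether this sharing helps or hurts.

When all stages pay the same price, it hurts. The approximation ratio of OLFW is exactly $1/2$, not the claimed $1-1/e$, and no other choice of multipliers improves it. When the price falls exponentially across the stages, it helps. If $V(a)$ is the best utility per round at budget rate $a$, our algorithm, run at rate $b$, competes with
$$\Phi(b)=\sup\Big\{\int_0^1e^{s-1}V(a(s))\,ds:\ \int_0^1a(s)\,ds\le b\Big\}.$$
Its regret and budget violation are $O(\sqrt T)$, in expectation and with high probability. The benchmark $\Phi(b)$ strictly exceeds the usual $(1-1/e)V(b)$ at all binding budgets outside a discrete set. For every curve $V$, beating it by a constant factor requires exponentially many queries.

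## 1 Introduction

In online optimization, a learner picks $x_t\in\mathcal X$ and then observes a utility $f_t$. For concave utilities, gradient ascent competes with the best fixed action (Zinkevich 2003). For monotone DR-submodular utilities, efficient algorithms settle for a sub-linear bound on
$$\alpha\max_{x}\sum_{t=1}^Tf_t(x)-\sum_{t=1}^Tf_t(x_t)$$
with $\alpha=1-1/e$. The Meta-Frank-Wolfe method achieves this by assembling $x_t$ in $K$ stages, each controlled by its own online linear maximizer (Chen, Hassani and Karbasi 2018).

Applications often add a long-term budget. An advertiser, for example, spreads her investment over websites with overlapping audiences and learns the costs only after the clicks arrive. For i.i.d. costs, Raut, Sadeghi and Fazel (2021) proposed OLFW, which runs Meta-Frank-Wolfe on a Lagrangian with a single multiplier.

That multiplier controls only the total spending of the $K$ stages, so one stage can spend the share of another. In this paper, we determine what this freedom does to the approximation guarantee.

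- In Section 4, we prove that the ratio of OLFW is exactly $1/2$. The upper bound holds on the unit square, with deterministic costs, for every multiplier sequence. It disproves Lemma 1 and Theorems 1 and 3 of Raut et al. (2021).
- In Sections 5.1 and 5.2, we show that the same freedom is useful if later stages pay less. The Discounted OLFW (D-OLFW) algorithm has $O(\sqrt T)$ regret against $\Phi(b)$, without knowing $V$. When $\Phi(b)$ exceeds $(1-1/e)V(b)$ by a constant, this improves earlier utility guarantees by $\Omega(T)$.
- In Section 5.3, we prove that $\Phi$ is optimal for each value curve separately.

Section 6 contains worked examples. The lemmas are proved in the Appendix.

### 1.1 Notation

We write $[K]=\{1,\dots,K\}$ and $[u]_+=\max\{u,0\}$. The order $\preceq$ is coordinate-wise, $\|\cdot\|$ is the Euclidean norm, and $\mathcal P_{\mathcal X}$ is the Euclidean projection onto $\mathcal X$. For $k\in[K]$, put $I_k=(\frac{k-1}K,\frac kK]$ and $\omega_k=\int_{I_k}e^{s-1}ds$.

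## 2 Preliminaries

### 2.1 DR-submodular functions

**Definition 1.** A continuously differentiable function $f$ on a box $[0,\bar u]\subset\mathbb R^n_+$ is *monotone DR-submodular* if $x\preceq y$ implies $\nabla f(x)\succeq\nabla f(y)\succeq0$.

Such a function is concave along non-negative directions (Bian et al. 2017). Hence, for all $o,x$ in the box,
$$f(o)-f(x)\le f(o\vee x)-f(x)\le\langle\nabla f(x),o\vee x-x\rangle\le\langle\nabla f(x),o\rangle.\tag{1}$$

Our constructions use a smoothed ramp. For $A\ge\epsilon>0$, let
$$h_A(y)=\int_0^y\min\{1,[A-r]_+/\epsilon\}\,dr.$$
It is concave and non-decreasing, and $h_A(y)\le y$. It equals $y$ on $[0,A-\epsilon]$ and equals $A-\epsilon/2$ on $[A,\infty)$.

## 3 Problem statement

We use the model of Raut et al. (2021). The underlying offline problem is
$$\max_{x_1,\dots,x_T\in\mathcal X}\ \sum_{t=1}^Tf_t(x_t)\quad\text{subject to}\quad\sum_{t=1}^T\langle p,x_t\rangle\le B_T.$$
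The vector $p$ is unknown. After playing $x_t$, the learner gets gradient access to $f_t$ and sees a sample $p_t$.

**A1.** The set $\mathcal X\subset\mathbb R^n_+$ is compact and convex, contains $0$, and has diameter $R$.

**A2.** The utilities are fixed in advance. Each is monotone DR-submodular on a box containing $\mathcal X$, with $f_t(0)=0$ and $\|\nabla f_t\|\le\beta$.

**A3.** The vectors $p_t\in\mathbb R^n_+$ are i.i.d. with mean $p$, covariance $\Sigma$ and norm at most $\beta$.

Let $b=B_T/T>0$, $\kappa=\beta R/b$ and $\sigma^2=\mathrm{Tr}(\Sigma)$. In the regret bounds we assume $\kappa\ge1$, since the budget is otherwise vacuous.

### 3.1 Performance metric

**Definition 2.** Let $\mathcal X^*=\{x\in\mathcal X:\langle p,x\rangle\le b\}$ and $\mathrm{OPT}=\max_{x\in\mathcal X^*}\frac1T\sum_tf_t(x)$. The *$\alpha$-regret* is $\alpha T\,\mathrm{OPT}-\sum_tf_t(x_t)$. The *violation* and the *hard violation* are
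$$C_T=\sum_t(\langle p,x_t\rangle-b),\qquad C_T^+=\sum_t[\langle p,x_t\rangle-b]_+\ge C_T.$$

**Definition 3.** The *value curve* of an instance is
$$V(a)=\max\Big\{\frac1T\sum_t\mathbb Ef_t(X):\ X\text{ a random point of }\mathcal X,\ \mathbb E\langle p,X\rangle\le a\Big\},\qquad a\ge0.$$
A *schedule* is a non-decreasing function $a:[0,1]\to[0,\infty)$. The *pooled benchmark* is
$$\Phi(b)=\Phi_V(b)=\sup\Big\{\int_0^1e^{s-1}V(a(s))\,ds:\ a\text{ a schedule},\ \int_0^1a\le b\Big\}.$$
The regret against it is $R_T^\Phi=T\Phi(b)-\sum_tf_t(x_t)$.

The attainable pairs of expected cost and utility form a compact convex subset of the plane. Thus $V$ is continuous, concave and non-decreasing, with $0\le V\le\beta R$ and $V(b)\ge\mathrm{OPT}$.

**Lemma 1.**

(a) $\Phi$ is concave and non-decreasing, and $(1-1/e)V\le\Phi\le V$.

(b) $\Phi(b)=(1-1/e)V(b)$ if and only if the one-sided derivatives satisfy $V'_-(b)\ge eV'_+(b)$.

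(c) For every $K$ there are $a_1,\dots,a_K\ge0$, with average at most $b$, such that $\sum_k\omega_kV(a_k)\ge\Phi(b)-\beta R/K^2$.

Call the budget *binding* if $V'_+(b)>0$. At a binding budget, $\Phi$ improves on $(1-1/e)V$ unless the slope of $V$ drops by a factor of at least $e$ exactly there. Such budgets are isolated.

### 3.2 Related work

Sadeghi and Fazel (2020) introduced long-term budgets to online DR-submodular maximization with the OSPHG algorithm, which also shares one multiplier among its stages. Sadeghi, Raut and Fazel (2020) treat convex constraints. Nie, Aggarwal and Quinn (2024) use the boosted gradient of Zhang et al. (2022). All of these guarantees are stated against a fixed fraction of $\mathrm{OPT}$.

| Algorithm | Utility per round | Regret | Violation |
|---|---|---|---|
| OLFW, as claimed | $(1-1/e)\,\mathrm{OPT}$ | $O(\sqrt T)$ w.h.p., $\tilde O(T^{3/4})$ expected | $\tilde O(\sqrt T)$ |
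| Sadeghi, Raut and Fazel (2020) | $(1-1/e)\,\mathrm{OPT}$ | $\tilde O(\sqrt T)$ | $\tilde O(\sqrt T)$ |
| Nie et al. (2024) | $(1-1/e)\,\mathrm{OPT}$ | $\tilde O(\sqrt T)$ | $\tilde O(T^{3/4})$ |
| OLFW, Theorems 1–2 | $\mathrm{OPT}/2$, tight | $O(\sqrt T)$ | $O(\sqrt T)$ |
| D-OLFW, Theorems 3–5 | $\Phi(b)$, tight | $O(\sqrt T)$ | $O(\sqrt T)$ |

*Table 1: Guarantees under a stochastic cumulative budget.*

Two offline lines of work are close to ours. The first maximizes a submodular function minus a linear cost. There, plain greedy can fail badly (Harshaw et al. 2019), greedy with rescaled costs keeps half of the utility (Nikolakaki, Ene and Terzi 2021), and exponential weights recover $1-1/e$ (Feldman 2021). Harvey, Liaw and Soma (2020) use such weights online. The weights in D-OLFW are Feldman's. What we add is that a shared budget lets each stage compete with a different action, of a different cost.

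The second is the budget-smoothed analysis of Rubinstein and Zhao (2022). Under a cardinality constraint alone, they express the guarantee of greedy through the optimal values at several budgets and give matching hard instances. Theorem 5 is in that spirit. Here the learner also faces an arbitrary convex domain, changing utilities and unknown costs.

## 4 The approximation ratio of the OLFW algorithm

### 4.1 Algorithm

All the algorithms we consider keep vectors $v_t^{(1)},\dots,v_t^{(K)}\in\mathcal X$, which start at the origin. They set $x_t^{(k)}=\frac1K\sum_{j<k}v_t^{(j)}$, play $x_t=x_t^{(K+1)}\in\mathcal X$, and update
$$v_{t+1}^{(k)}=\mathcal P_{\mathcal X}\big(v_t^{(k)}+\mu(d_t^{(k)}-\lambda_t\hat p_t)\big).\tag{2}$$
Here $\hat p_t$ is the mean of $p_1,\dots,p_{t-1}$, and $\hat p_1=0$. OLFW takes $d_t^{(k)}=\nabla f_t(x_t^{(k)})$. Its update rule (I), with the parameters of Raut et al., is
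$$\hat g_t(x)=\langle\hat p_t,x\rangle-b,\qquad\lambda_t=\frac{[\hat g_t(x_t)]_+}{\beta^2\mu},\qquad\mu=\frac R{\beta\sqrt T}.\tag{3}$$
Rule (II) subtracts a confidence margin from $\hat g_t$.

We collect the estimation error in one random variable. For $j\ge0$ with $2^j<T$, let
$$\Delta_j=\max\{\|\hat p_t-p\|:2^j<t\le\min(2^{j+1},T)\},\qquad Z=\sum_j(2^j+\sqrt T)\Delta_j.$$

The next lemma describes what a shared multiplier guarantees. Only the *average* of its comparators has to be affordable.

**Lemma 2.** Run (2)–(3) with any directions satisfying $\|d_t^{(k)}\|\le\beta$. Then
$$C_T^+\le3\kappa\beta R\sqrt T+RZ.$$
Moreover, for all $o_1,\dots,o_K\in\mathcal X$ with $\frac1K\sum_k\langle p,o_k\rangle\le b$,
$$\frac1K\sum_{k=1}^K\sum_{t=1}^T\langle d_t^{(k)},o_k-v_t^{(k)}\rangle\le2\beta R\sqrt T+2\kappa RZ.$$

**Lemma 3.** We have $\mathbb EZ\le20\sigma\sqrt T$. For $\zeta\in(0,1)$, with probability at least $1-\zeta$, we have $Z=O(\beta\sqrt{T\log(2/\zeta)})$ with an absolute constant.

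### 4.2 Upper bound on the ratio

**Theorem 1. (No multipliers beat one half)** Let $\epsilon\in(0,\frac14]$, $M=\epsilon^{-2}$, $\mathcal X=[0,1]^2$, $p_t\equiv p=(M,1)$ and $b=1$. Let $K\ge1/\epsilon$ and $0<\mu\le1/(2M)$. Starting from the origin, run
$$v_{t+1}^{(k)}=\mathcal P_{\mathcal X}\big(v_t^{(k)}+\mu(\nabla f_t(x_t^{(k)})-\lambda_tp)\big).$$
One can choose $f_t$ as a function of $(v_t^{(k)})_{k\in[K]}$ so that the following hold for every $T$ and all $\lambda_1,\dots,\lambda_T\ge0$.

(a) Each $f_t$ is monotone DR-submodular, with $f_t(0)=0$ and $\|\nabla f_t\|\le2M$. Its gradient is $2\epsilon^{-5}$-Lipschitz.

(b) The feasible action $e_2=(0,1)$ has $f_t(e_2)\ge\frac12$ for every $t$.

(c) If $c=\frac1T\sum_t\langle p,x_t\rangle$ is the average spending, then
$$\sum_tf_t(x_t)\le\Big(\frac c{1+c}+8\epsilon\Big)\sum_tf_t(e_2).$$

The first coordinate is a decoy on which a few early stages can exhaust the budget. Any price that restrains those stages also keeps the remaining stages away from $e_2$.

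**Proof.** Write $v_t^{(k)}=(u_t^{(k)},w_t^{(k)})$. For a point $x$, let $y$ be $M$ times its first coordinate, and let $z$ be its second coordinate. Put
$$m=\lceil\epsilon K\rceil,\qquad Y_t=\frac MK\sum_{k\le m}u_t^{(k)}.$$
Then $(m-1)/K\le\epsilon\le m/K\le2\epsilon$ and $Y_t\le\langle p,x_t\rangle$.

Call round $t$ *low* if $u_t^{(m)}\le\frac12$, and *high* otherwise. Set
$$(A_t,r_t)=\begin{cases}(Y_t+\epsilon,\ 1-2\epsilon)&\text{in a low round},\\(Y_t,\ 0)&\text{in a high round},\end{cases}\qquad H_t=A_t-\frac\epsilon2,$$
and define
$$f_t(x)=(1-z)\,h_{A_t}(y)+z\,(H_t+r_t).$$
Provided $A_t\ge\epsilon$, the partial derivatives
$$\partial_1f_t=M(1-z)h'_{A_t}(y),\qquad\partial_2f_t=r_t+H_t-h_{A_t}(y)$$
are non-negative and non-increasing in $x$. The bounds in (a) follow because $H_t\le M/2+\epsilon$ and $h'_{A_t}$ is $1/\epsilon$-Lipschitz.

*Step 1: the stages stay ordered.* We show by induction that $v_t^{(1)}\succeq\dots\succeq v_t^{(K)}$. If this holds in a high round, then
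$$Y_t\ge\frac{Mm}Ku_t^{(m)}>\frac1{2\epsilon}.\tag{4}$$
So $A_t\ge\epsilon$ in either kind of round, and $f_t$ satisfies (a). The points $x_t^{(k)}$ increase with $k$, so their gradients decrease. Projection onto the square preserves order, which completes the induction. Part (b) follows from $f_t(e_2)=H_t+r_t$ and (4).

*Step 2: the late stages avoid $e_2$.* We show by induction that
$$Mw_t^{(k)}\le u_t^{(m)}\qquad\text{for all }k>m.\tag{5}$$
Let $\theta=1-\epsilon$ in a low round and $\theta=0$ in a high round. At $x_t^{(m)}$ we have $y\le Y_t$ and $z\le\epsilon$. At $x_t^{(k)}$ with $k>m$ we have $y\ge Y_t$. In both kinds of round, therefore,
$$\partial_1f_t(x_t^{(m)})\ge M\theta,\qquad\partial_2f_t(x_t^{(k)})\le\theta,\qquad u_t^{(m)}+\mu M(\theta-\lambda_t)\le1.$$
Together with (5) at time $t$, these give
$$u_{t+1}^{(m)}\ge[u_t^{(m)}+\mu M(\theta-\lambda_t)]_+\ge M[w_t^{(k)}+\mu(\theta-\lambda_t)]_+\ge Mw_{t+1}^{(k)}.$$

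*Step 3: the utilities.* By (5), the second coordinate of $x_t$ is at most $m/K+1/M\le3\epsilon$. Hence $f_t(x_t)\le H_t+3\epsilon r_t$.

Let $\bar H$ and $\bar r$ denote time averages. We have $\bar H\le c+\epsilon$. By (4), at most $2\epsilon cT$ rounds are high, so $\bar r\ge1-2\epsilon(1+c)$. Since also $\bar r\ge0$,
$$\frac{\sum_tf_t(x_t)}{\sum_tf_t(e_2)}\le\frac{\bar H}{\bar H+\bar r}+3\epsilon\le\frac{c+\epsilon}{c+\epsilon+\bar r}+3\epsilon\le\frac{c+\epsilon}{(1+c)(1-2\epsilon)}+3\epsilon.$$
Using $(1-2\epsilon)^{-1}\le1+4\epsilon$ gives (c). ∎

Theorem 1 covers OLFW with either update rule, and OSPHG as stated in arXiv:1907.00316. Their parameters meet its conditions for large $T$. On this instance they are deterministic, so the utilities can be fixed in advance, as A2 requires.

If $C_T\le o(T)$, then $c\le1+o(1)$, and the $\alpha$-regret is linear for every $\alpha>\frac12+8\epsilon$. Reaching the ratio $1-1/e$ on these instances requires spending $e-1-O(\epsilon)$ times the budget.

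**Remark.** The proof of Lemma 1 of Raut et al. unrolls a recursion over the stages and then replaces its geometric coefficients by $1$. Apart from a smoothness term, the coefficient of stage $k$ multiplies $\sum_t\langle\nabla f_t(x_t^{(k)}),x-v_t^{(k)}\rangle$. This sum can be very negative for a stage that overspends, so the replacement is not valid.

### 4.3 Lower bound on the ratio

**Theorem 2. (OLFW attains one half)** Suppose the gradients are $L$-Lipschitz. OLFW with rule (3) and $K=\lceil\sqrt T\rceil$ has $\frac12$-regret at most
$$(\beta R+LR^2/4)\sqrt T+\kappa RZ.$$
Its $\frac12$-regret and hard violation are therefore $O(\sqrt T)$, in expectation and with high probability.

**Proof.** Let $x^*$ attain $\mathrm{OPT}$. By (1) and monotonicity, $\langle d_t^{(k)},x^*\rangle\ge f_t(x^*)-f_t(x_t)$. By smoothness and telescoping over the stages,
$$\frac1K\sum_k\langle d_t^{(k)},v_t^{(k)}\rangle\le f_t(x_t)+\frac{LR^2}{2K}.$$
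Lemma 2 with $o_k=x^*$ now gives
$$\sum_t\big(f_t(x^*)-2f_t(x_t)\big)\le2\beta R\sqrt T+2\kappa RZ+\frac{LR^2T}{2K}.$$
Divide by two. The last assertion follows from Lemmas 2 and 3. ∎

## 5 Discounted OLFW (D-OLFW) algorithm

### 5.1 Algorithm

In the Frank-Wolfe recursion, utility collected at time $s\in[0,1]$ reduces later gains, and only a fraction $e^{s-1}$ of it survives in the final bound. D-OLFW values utility accordingly, which amounts to charging the price $e^{1-s}\lambda_t$ at time $s$. Define the path
$$x_t(s)=x_t^{(k)}+\Big(s-\frac{k-1}K\Big)v_t^{(k)}\qquad(s\in I_k).$$
It runs inside $\mathcal X$ from $0$ to $x_t$.

> **Algorithm 1: D-OLFW**
>
> Set $K=\lceil T^{1/4}\rceil$ and $v_1^{(k)}=0$ for all $k$. For $t=1,\dots,T$:
> 1. Play $x_t=\frac1K\sum_kv_t^{(k)}$ and compute $\lambda_t$ by (3).
> 2. For each $k$, draw $s$ uniformly from $I_k$ and set $d_t^{(k)}=e^{s-1}\nabla f_t(x_t(s))$.
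> 3. Apply the update (2), then observe $p_t$ and form $\hat p_{t+1}$.

The algorithm never computes a schedule. The shared multiplier allocates the budget among the stages.

**Lemma 4.** D-OLFW satisfies
$$R_T^\Phi\le3\beta R\sqrt T+2\kappa RZ+\Xi,$$
where $\Xi$ is a sum of $T$ martingale differences, each of absolute value at most $2\beta R$.

### 5.2 Performance analysis

**Theorem 3. (High probability bounds)** Under A1–A3, with probability at least $1-\zeta$, D-OLFW satisfies
$$\max\{R_T^\Phi,\,C_T^+\}=O\big(\kappa\beta R\sqrt{T\log(2/\zeta)}\big),$$
with an absolute constant.

**Proof.** By Azuma's inequality, $\Xi\le2\beta R\sqrt{2T\log(2/\zeta)}$ with probability at least $1-\zeta/2$. Apply Lemma 3 with $\zeta/2$, and substitute both bounds into Lemmas 2 and 4. ∎

**Theorem 4. (Expected bounds)** Under A1–A3, D-OLFW satisfies
$$\mathbb E[R_T^\Phi]\le(3\beta+40\kappa\sigma)R\sqrt T,\qquad\mathbb E[C_T^+]\le(3\kappa\beta+20\sigma)R\sqrt T.$$

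**Proof.** Take expectations in Lemmas 2 and 4, using $\mathbb E\,\Xi=0$ and Lemma 3. ∎

### 5.3 Optimality of the benchmark

Every value curve is a uniform limit of the curves $U$ in the next theorem. The proof uses the hidden-set technique of Mirrokni, Schapira and Vondrák (2008), with one hidden set for each breakpoint.

**Theorem 5. (Optimality for every value curve)** Let $U:[0,\infty)\to[0,\infty)$ be concave, non-decreasing, eventually constant and piecewise linear with finitely many pieces. Let $\epsilon\in(0,\frac14]$. For every $N$ there are a polytope $\mathcal X\subset[0,1]^n$, a vector $p$ and a random function $f$ such that the instance $f_t\equiv f$, $p_t\equiv p$ has the following properties.

(a) It satisfies A1–A3 with $n=\Theta(N)$ and $\beta R=O(1)$. Its value curve satisfies $(1-2\epsilon)U\le V\le U$.

(b) Fix $b>0$ and an algorithm that evaluates $f$ and $\nabla f$ at no more than $Q$ points of $[0,1]^n$, its actions included. With probability $1-O(Qe^{-\epsilon^2N/2})$,
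$$\frac1T\sum_tf(x_t)\le\frac{1+[C_T]_+/B_T}{1-2\epsilon}\,\Phi(b).$$

The implied constants depend only on $U$ and $\epsilon$.

**Proof.** Let $0=b_0<\dots<b_J$ be the breakpoints of $U$. Put $U_j=U(b_j)$, $U_{-1}=0$ and $\ell=\lceil2\log(1/\epsilon)/\epsilon\rceil$.

Take groups of coordinates $G_0,\dots,G_J$, each made of $N$ cells of size $\ell$. Form $O_j\subset G_j$ by choosing one coordinate from each cell, uniformly and independently. Let
$$\mathcal X=\Big\{x\in[0,1]^n:\sum_ix_i\le N\Big\},$$
and give every coordinate of $G_j$ the cost $b_j/N$. Define
$$s_j=\frac1N\sum_{i\in G_j}x_i,\qquad\rho_j=\frac1N\sum_{i\in O_j}x_i,\qquad S_j=\sum_{i\ge j}s_i.$$

Let $\varphi(\rho)=e^{-\rho}$ on $[0,\epsilon]$, continued along its tangent on $[\epsilon,1]$. It is positive, decreasing and convex, with $1-\rho\le\varphi(\rho)\le e^{-\rho}$ and $\varphi(1)\le\epsilon$. Set
$$q_j=\varphi(\rho_j)e^{-(s_j-\rho_j)},\qquad f(x)=\sum_{j=0}^J(U_j-U_{j-1})\,h_{1-\epsilon}\Big(1-\prod_{i\ge j}q_i\Big).$$

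*Part (a).* Each partial derivative of each summand is a product of non-negative, non-increasing functions of $x$. So $f$ is monotone DR-submodular, and $f(0)=0$. The entries of $\nabla f$ and $p$ are $O(1/N)$ and $R\le\sqrt{2N}$, so $\beta R=O(1)$.

On $\mathcal X$ we have $\sum_js_j\le1$ and $q_j\ge(1-\rho_j)(1-s_j+\rho_j)\ge1-s_j$. Since $U$ is concave and $U(0)\ge0$,
$$f(x)\le\sum_j(U_j-U_{j-1})S_j=\sum_js_jU_j\le U(\langle p,x\rangle).$$
Jensen's inequality gives $V\le U$. The indicator vector of $O_j$ costs $b_j$ and has utility at least $(1-2\epsilon)U_j$. As $V$ is concave and non-decreasing, $V\ge(1-2\epsilon)U$.

*Part (b).* The function
$$f_0(x)=\sum_j(U_j-U_{j-1})\,h_{1-\epsilon}(1-e^{-S_j})$$
does not depend on the hidden sets. Call $x$ *uninformative* if, for every $j$, either $\rho_j<\epsilon$ or $s_j>\log(1/\epsilon)$.

At such a point, the $j$-th summands of $f$ and $f_0$ agree. Indeed, if $s_i>\log(1/\epsilon)$ for some $i\ge j$, both ramps are saturated. Otherwise $q_i=e^{-s_i}$ for all $i\ge j$. The uninformative points form a relatively open set, so the gradients agree too.

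Fix $x$. If $s_j\le\log(1/\epsilon)$, then $\mathbb E\rho_j=s_j/\ell\le\epsilon/2$, and Hoeffding's inequality gives $\mathbb P(\rho_j\ge\epsilon)\le e^{-\epsilon^2N/2}$. Now fix the algorithm's random bits and run it on $f_0$. Its queries do not depend on the hidden sets. With probability at least $1-Q(J+1)e^{-\epsilon^2N/2}$, they are all uninformative, and then its run on $f$ is identical.

It remains to bound $f_0$ on $\mathcal X$. Given $x$, let the schedule $a$ equal $0$ on $[0,1-S_0]$ and $b_j$ on $(1-S_j,1-S_{j+1}]$, where $S_{J+1}=0$. Then $\int_0^1a=\langle p,x\rangle$, and
$$f_0(x)\le\sum_j(U_j-U_{j-1})\int_{1-S_j}^1e^{s-1}ds\le\int_0^1e^{s-1}U(a(s))\,ds\le\Phi_U(\langle p,x\rangle).$$
By part (a), $\Phi_U\le\Phi/(1-2\epsilon)$. Finally, $\Phi$ is concave, non-decreasing and non-negative, so
$$\frac1T\sum_t\Phi(\langle p,x_t\rangle)\le\Phi(b+C_T/T)\le\big(1+[C_T]_+/B_T\big)\Phi(b).\qquad∎$$

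### 5.4 Relation with previous results

- The classical $1-1/e$ barrier is the case $U(a)=\min\{a,b\}$ of Theorem 5. Lemma 1(b) identifies all the curves for which that barrier applies.
- Raut et al. (2021) ask whether their $\tilde O(T^{3/4})$ expected regret can be reduced to $O(\sqrt T)$. The loss comes from the correlation between $\lambda_t$ and $\hat p_t$. Bounding every prefix sum of the multipliers removes it for rule (I) itself, with no confidence margin.
- D-OLFW needs no smoothness and uses about $T^{1/4}$ gradients per round, against $\sqrt T$ for OLFW. The proofs apply unchanged to unbiased gradient estimates of norm at most $\beta$.
- With $K=1$, the direction in Algorithm 1 is the boosted gradient of Zhang et al. (2022). One stage suffices for $1-1/e$. The additional stages let the budget move, which is what yields $\Phi$.

## 6 Examples

**OLFW can fail on a fixed utility.** Use the square, the costs and the variables $y,z$ of Theorem 1, with $M$ an integer dividing $K$. Let
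$$f=(1-z)h_{1+\epsilon}(y)+(2-1/M)z,\qquad\lambda=1-1/M.$$
Start the first $K/M$ stages at $(1,1)$ and the others at $0$. The analysis of Raut et al. allows any starting point.

The early stages see $\nabla f\succeq\lambda p$, and the others see $\nabla f=\lambda p$. Rule (3) returns $\lambda$ when $b=1+1/M-\beta^2\mu\lambda$, which is at least $1$ for large $T$. The state is then a fixed point of (2)–(3) with $\hat p_t=p$. It earns at most $1+1/M$, while the feasible action $e_2$ earns $2-1/M$. Almost all stages sit at the final action, so the method behaves like plain gradient ascent, whose stationary points also have ratio $1/2$ (Hassani, Soltanolkotabi and Karbasi 2017).

**An explicit ratio above $1-1/e$.** Suppose $V(2b)\ge(1+\gamma)V(b)$ with $\gamma\in[1/e,1]$, and put $\tau=\frac12\log(e\gamma)$. Consider the schedule equal to $0$ on $[0,\tau]$, to $2b$ on $(1-\tau,1]$, and to $b$ in between. It gives
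$$\Phi(b)\ge\big(1+\gamma-2\sqrt{\gamma/e}\big)V(b).$$
The factor rises from $1-1/e$ at $\gamma=1/e$ to about $0.787$ at $\gamma=1$.

**Equal shares do not reach $\Phi$.** On $[0,1]^3$, let $p=(M,0,M)$, $b=1$ and
$$f(x)=\min\{1,Mx_1+x_2\}+(1-\epsilon)Mx_3,$$
where we leave the kink unsmoothed for simplicity. Then $V(a)=1+(1-\epsilon)\min\{a,M\}$. Spending the whole budget in the last $1/M$ of the stages shows that $\Phi(1)$ approaches $2-1/e\approx1.63$ for large $M$ and small $\epsilon$. Continuous greedy over $\mathcal X^*$ gives every stage the same budget. It follows the direction $(1/M,1,0)$ until time $1/2$ and ends with utility at most $1.5$.

## 7 Conclusion and future work

We determined the effect of sharing one budget among the stages of online Frank-Wolfe. At a flat price the ratio is $1/2$, and no choice of multipliers raises it. With exponential discounting the learner attains $\Phi(b)$, which is optimal for every value curve among algorithms with sub-exponentially many queries.

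Three questions remain. Can $O(\sqrt T)$ regret against $\Phi$ be achieved with a constant number of gradients per round? What is the best dependence on $\kappa$, which we have not optimized? Does Theorem 1 extend to other standard online linear maximizers in place of gradient ascent?

## Appendix

### A. Proof of Lemma 1

(a) Schedules form a convex set and $V$ is concave, so $\Phi$ is concave. It is non-decreasing by definition. The constant schedule gives the lower bound. The upper bound follows from $e^{s-1}\le1$ and Jensen's inequality.

(b) Suppose $V'_-(b)\ge eV'_+(b)$, and put $\lambda=V'_+(b)\ge0$. For every $s\in[0,1]$, the number $\lambda e^{1-s}$ is a supergradient of $V$ at $b$. Hence
$$e^{s-1}V(a(s))\le e^{s-1}V(b)+\lambda(a(s)-b).$$
Integrating gives $\Phi(b)\le(1-1/e)V(b)$.

Suppose instead that $V'_-(b)<eV'_+(b)$. Lower the constant schedule by $\eta$ on $[0,\tau]$ and raise it by $\eta$ on $[1-\tau,1]$. The right derivative of the objective at $\eta=0$ is
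$$(1-e^{-\tau})\big(V'_+(b)-e^{\tau-1}V'_-(b)\big),$$
which is positive for small $\tau>0$.

(c) Take a schedule with integral at most $b$, and let $a_k$ be its mean on $I_k$. Put $\psi=V\circ a$, which is non-decreasing. On $I_k$, the function $e^{s-1}-K\omega_k$ has mean zero and absolute value at most $1/K$. Therefore, by Jensen's inequality,
$$\begin{aligned}\int_{I_k}e^{s-1}\psi&=K\omega_k\int_{I_k}\psi+\int_{I_k}(e^{s-1}-K\omega_k)\big(\psi(s)-\psi(\tfrac{k-1}K)\big)ds\\&\le\omega_kV(a_k)+\frac{\psi(\frac kK)-\psi(\frac{k-1}K)}{K^2}.\end{aligned}$$
The error terms sum to at most $\beta R/K^2$. Now choose $(a_k)$ to maximize $\sum_k\omega_kV(a_k)$ over the compact set of non-negative vectors with average at most $b$. ∎

### B. Proof of Lemma 2

Let $o_1,\dots,o_K\in\mathcal X$ be arbitrary, with average $\bar o$, and let $\tau\le T$. Projection is non-expansive, so telescoping $\|v_t^{(k)}-o_k\|^2$ gives
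$$\sum_{t\le\tau}\langle d_t^{(k)}-\lambda_t\hat p_t,\,o_k-v_t^{(k)}\rangle\le\frac{R^2}{2\mu}+\frac\mu2\sum_{t\le\tau}\|d_t^{(k)}-\lambda_t\hat p_t\|^2\le2\beta R\sqrt T+\mu\beta^2\sum_{t\le\tau}\lambda_t^2.$$
Average over $k$. We have $\langle\hat p_t,\bar o-x_t\rangle=\hat g_t(\bar o)-\hat g_t(x_t)$, and (3) gives $\lambda_t\hat g_t(x_t)=\mu\beta^2\lambda_t^2$. Thus
$$\frac1K\sum_k\sum_{t\le\tau}\langle d_t^{(k)},o_k-v_t^{(k)}\rangle\le2\beta R\sqrt T+\sum_{t\le\tau}\lambda_t\hat g_t(\bar o).\tag{6}$$
For $o_k=0$, the left side is at least $-\beta R\tau$, and $\hat g_t(0)=-b$. This bounds every prefix sum:
$$\sum_{t\le\tau}\lambda_t\le\kappa(\tau+2\sqrt T).\tag{7}$$

Since $x_1=0$, and the $j$-th dyadic block has at most $2^j$ rounds,
$$C_T^+\le\mu\beta^2\sum_t\lambda_t+R\sum_{t\ge2}\|\hat p_t-p\|\le3\kappa\beta R\sqrt T+RZ.$$

If $\langle p,\bar o\rangle\le b$, then $\hat g_t(\bar o)\le R\|\hat p_t-p\|$. By (7), the multipliers in the $j$-th block sum to at most $2\kappa(2^j+\sqrt T)$. Also $\lambda_1=0$. Hence $\sum_t\lambda_t\hat g_t(\bar o)\le2\kappa RZ$, and (6) with $\tau=T$ completes the proof. ∎

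### C. Proof of Lemma 3

Extend the i.i.d. sequence beyond $T$, and let $D_i=\sum_{s\le i}(p_s-p)$. Then $\Delta_j\le2^{-j}\max_{i\le2^{j+1}}\|D_i\|$. Doob's $L^2$ inequality gives $\mathbb E\Delta_j\le2\sqrt2\,\sigma2^{-j/2}$. Moreover,
$$\sum_{j:\,2^j<T}(2^j+\sqrt T)2^{-j/2}\le\frac{2\sqrt T}{1-2^{-1/2}}<7\sqrt T.\tag{8}$$
So $\mathbb EZ\le14\sqrt2\,\sigma\sqrt T\le20\sigma\sqrt T$.

For the tail we use Theorem 3.5 of Pinelis (1994). A Euclidean martingale started at $0$, with increments of norm at most $c$, satisfies
$$\mathbb P\Big(\max_{i\le N}\|D_i\|\ge r\Big)\le2e^{-r^2/(2Nc^2)}.$$
With $c=2\beta$, this shows that $\Delta_j$ has sub-Gaussian norm $O(\beta2^{-j/2})$. By the triangle inequality for that norm and (8), $Z$ has sub-Gaussian norm $O(\beta\sqrt T)$, which gives the claim. ∎

### D. Proof of Lemma 4

Take $a_1,\dots,a_K$ from Lemma 1(c). Let the random point $X_k$ attain $V(a_k)$, and put $o_k=\mathbb EX_k\in\mathcal X$. These points are deterministic, and $\frac1K\sum_k\langle p,o_k\rangle\le b$.

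Averaging (1) over $X_k$ gives $\mathbb Ef_t(X_k)\le f_t(x)+\langle\nabla f_t(x),o_k\rangle$ for every $x\in\mathcal X$. For $s$ in the interior of $I_k$, it follows that
$$\begin{aligned}\frac d{ds}\big[e^{s-1}f_t(x_t(s))\big]&=e^{s-1}\big[f_t(x_t(s))+\langle\nabla f_t(x_t(s)),v_t^{(k)}\rangle\big]\\&\ge e^{s-1}\big[\mathbb Ef_t(X_k)-\langle\nabla f_t(x_t(s)),o_k-v_t^{(k)}\rangle\big].\end{aligned}$$

Given the past, the mean of $d_t^{(k)}$ is $\bar d_t^{(k)}=K\int_{I_k}e^{s-1}\nabla f_t(x_t(s))\,ds$. Integrate over $s$ and sum over $t$, using $f_t(0)=0$:
$$\sum_tf_t(x_t)\ge T\sum_k\omega_kV(a_k)-\frac1K\sum_{t,k}\langle\bar d_t^{(k)},o_k-v_t^{(k)}\rangle.$$

Define
$$\Xi=\sum_t\frac1K\sum_k\langle\bar d_t^{(k)}-d_t^{(k)},o_k-v_t^{(k)}\rangle.$$
Its $T$ terms are martingale differences of absolute value at most $2\beta R$. Lemmas 1(c) and 2 now give
$$R_T^\Phi\le\frac{\beta RT}{K^2}+2\beta R\sqrt T+2\kappa RZ+\Xi.$$
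Since $K^2\ge\sqrt T$, the lemma follows. ∎
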